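# An $n\log n$ Lower Bound for Removing Fractions from Weighted Automata over $\mathbb Z[x,y]$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R$ be an integral domain, and suppose that an $n$-state automaton weighted over its field of fractions outputs only elements of $R$. When $R$ is a Dedekind domain, $n+1$ states suffice to compute the same function with weights in $R$ (Aristote et al. 2025). We show that over $\mathbb Z[x,y]$ and $\mathbb Q[x,y,z]$ even a constant factor does not suffice. For every power of two $n\ge2$, we give an explicit five-letter example that requires at least $\frac n2(1+\log_2 n)$ states.

More generally, we prove an $\Omega(n\log n)$ lower bound, on a two-letter alphabet, for every Noetherian domain of Krull dimension at least three. For excellent domains, which include all domains finitely generated over $\mathbb Z$ or a field, this threshold is exact: $O(n)$ states always suffice if and only if the dimension is at most two. The implied constants depend on the ring.

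**Index Terms.** weighted automata, Fatou extension, state complexity, lower bounds, Krull dimension, active learning.

## I. Introduction

Weighted automata over a field can be learned efficiently from value and equivalence queries, and the learner ends with a minimal automaton [1]. This suggests a way to learn over an integral domain $R$: work in the field of fractions $K$, and remove the fractions from each hypothesis before submitting it. Buna-Marginean, Cheval, Shirmohammadi and Worrell [2] carried this out for principal ideal domains such as $\mathbb Z$. Aristote, van Gool, Petrişan and Shirmohammadi [3] gave a categorical form of the reduction, and a polynomial-time implementation for number rings.

The size of the result depends on how many states it costs to remove fractions. Over a Noetherian domain finitely many states suffice, and over a principal ideal domain no new state is needed [4, Ch. 7]. Over a Dedekind domain one new state is enough, and is sometimes necessary [3]. The authors of [3] call this the *almost-strong Fatou* property. They ask whether other rings have it, perhaps with a larger additive constant.

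The closest earlier negative result comes from linear systems theory. Rouchaleau and Sontag [5] characterized the Noetherian domains over which every realizable linear input/output map has a realization of the same dimension as over the field of fractions. Polynomial rings over a field have this property in two variables and lose it in three. Related questions on factoring a single matrix are studied in [6] and [7, Prop. A.2]. The following classical obstruction is our starting point.

**Example 1.** Consider the domain $\mathbb Z[h_{11},h_{12},h_{21},h_{22}]/(h_{11}h_{22}-h_{12}h_{21})$, and the function that sends $a_{\alpha_1}b_{\beta_1}\cdots a_{\alpha_j}b_{\beta_j}$ to $h_{\alpha_1\beta_1}\cdots h_{\alpha_j\beta_j}$ and all other words to $0$. Over the field of fractions we can write $h_{\alpha\beta}=p_\alpha q_\beta$. Two states then suffice: $a_\alpha$ leads from the first to the second with weight $p_\alpha$, and $b_\beta$ leads back with weight $q_\beta$. These four weights cannot all lie in the ring. Otherwise, by degrees, $p_1$ or $q_1$ would be a unit, and $h_{11}$ would divide $h_{21}$ or $h_{12}$.

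Disjoint copies of one bad example lose at most a constant factor. This leaves a broader question: *can fractions always be removed at the cost of a constant factor?* We show that from dimension three on they cannot. To our knowledge, no superlinear lower bound was known for any fixed finitely generated domain.

### A. Overview of Main Results

Consider all $R$-valued functions, on all finite alphabets, that are computed by $K$-weighted automata with at most $n$ states. Let $F_R(n)\in\mathbb N\cup\{\infty\}$ be the supremum of the numbers of states they require over $R$. In this notation, [3] proves that $F_R(n)\le n+1$ for Dedekind domains.

**Theorem 2.** *Let $R$ be an integral domain with a prime $\mathfrak p$ such that $R_{\mathfrak p}$ is a regular local ring of dimension three. For every power of two $n\ge 2$, there is an $R$-valued function on a five-letter alphabet that is computed by a $K$-weighted automaton with $n$ states, and for which every $R$-weighted automaton has at least*
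$$\tfrac n2\,(1+\log_2 n)$$
*states.*

The hypothesis holds for $\mathbb Z[x,y]$ with $\mathfrak p=(x,y,2)$, and for the polynomial ring in three variables over any field. Regularity can be dropped at the price of a constant.

**Theorem 3.** *Let $R$ be a Noetherian domain of Krull dimension at least three. Then $F_R(n)=\Omega(n\log n)$, already for functions on a two-letter alphabet.*

In lower dimension we prove a linear upper bound. It assumes that the ring is excellent, as is every algebra finitely generated over $\mathbb Z$ or a field.

**Theorem 4.** *An excellent domain $R$ satisfies $F_R(n)=O(n)$ if and only if $\dim R\le2$.*

In Theorems 3 and 4 the implied constants depend on $R$. The lower bounds concern the existence of automata, so they apply to every learner that outputs an $R$-weighted automaton, whatever its running time. They also locate the difficulty in extending [3]. There, the minimal $R$-*modular* automaton is shown to have the same rank as the minimal $K$-weighted one, over any integral domain. The loss therefore occurs in the last step, which passes to a free module.

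The proof nests copies of Example 1. We take a path with $2^k$ vertices and halve it recursively. Each edge carries a copy of the example with its weights raised to a power, and the powers grow rapidly towards the top of the recursion. Given any equivalent automaton without fractions, we attach to each block of the path a multiplicity, defined through approximate roots of characteristic polynomials. The edge in the middle of a block forces one of its two halves to have a strictly larger multiplicity. The average multiplicity therefore grows by at least $1/2$ at each of the $k$ levels, while the total remains bounded by the number of states.

### B. Guideline for reading the paper

Section II collects the algebra we use, and Section III defines the examples. Section IV states three elementary lemmas about matrices and polynomials over a valuation ring. Section V proves Theorems 2 and 3; its central step is Lemma 18. Section VI proves Theorem 4. Proofs of the auxiliary lemmas in Sections IV and VI are in the appendices.

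## II. Primer on commutative algebra

Coefficient rings are commutative with unit. We refer to [8], [9] for standard notions.

### A. Weighted and modular automata

An *$R$-weighted automaton* ($R$-WA) with $N$ states consists of a row vector $\iota\in R^N$, a matrix $Z(\sigma)\in R^{N\times N}$ for each letter $\sigma\in\Sigma$, and a column vector $\omega\in R^N$. The map $Z$ extends to a homomorphism on the algebra $R\langle\Sigma\rangle$ of linear combinations of words. The automaton computes the function $w\mapsto\iota Z(w)\omega$. Following [3], an *$R$-modular automaton* is defined in the same way, with an arbitrary $R$-module in place of $R^N$.

**Lemma 5.** *An $R$-modular automaton whose state module $M$ has $g$ generators is equivalent to an $R$-WA with $g$ states.*

*Proof.* Choose a surjection $R^g\to M$. Lift the initial element and the transition maps to the free module $R^g$, and compose the output map with the surjection. ∎

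### B. Local rings and generators

We use the following form of Cohen's structure theorem.

**Fact 6** ([8, Thm. 29.4 and its proof]). *Let $B$ be a complete Noetherian local domain of dimension three, with system of parameters $x,y,z$. If $B$ contains no field, assume that $z$ is the characteristic of the residue field. Then $B$ is a finitely generated module over a three-dimensional regular local subring whose maximal ideal is generated by $x,y,z$.*

The next statements are needed only for the upper bound.

**Fact 7.**

1. *Quotients and finite extensions of excellent rings are excellent. An excellent domain has a closed singular locus, and its normalization is a finitely generated module over it* [8, §32].
2. *Let $B$ be a Noetherian local domain, $\mathfrak q$ a parameter ideal, and $M$ a maximal Cohen–Macaulay module of rank $r$. Then $M/\mathfrak qM$ has length $r\,e(\mathfrak q,B)$, where $e$ denotes multiplicity. If $B$ is regular, then $M$ is free* [9, Chs. 1, 2, 4].
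3. *Let $M$ be a finitely generated module over a Noetherian ring of dimension $d$. If each localization $M_{\mathfrak p}$ has $g$ generators, then $M$ has $g+d$ generators* [10].

### C. A quadratic extension

For a ring $R$ with chosen elements $x,y,z$, write
$$R[\theta]=R[t]/(t^2+zt-xy),\qquad H=\begin{pmatrix}\theta&x\\ y&\theta+z\end{pmatrix},$$
where $\theta$ is the class of $t$. Then $R[\theta]$ is a free $R$-module with basis $1,\theta$, and $\det H=0$. The substitution $\theta\mapsto\bar\theta=-\theta-z$ is an $R$-algebra automorphism. Define the $R$-linear map $\varphi:R[\theta]\to R$ by $\varphi(u_0+u_1\theta)=u_1$. A direct computation gives
$$u=\varphi(\theta u)+(\theta+z)\varphi(u)\qquad\text{for all }u\in R[\theta].\tag{1}$$

In a Noetherian local ring $(S,\mathfrak n)$, the *order* $v(u)$ of $u\ne0$ is the largest $d$ with $u\in\mathfrak n^d$. The *initial form* $\operatorname{in}(u)$ is the class of $u$ in $\mathfrak n^d/\mathfrak n^{d+1}$. We put $v(0)=\infty$.

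**Lemma 8.** *Let $A$ be a three-dimensional regular local ring with maximal ideal $(x,y,z)$ and residue field $\Bbbk$. Then $S=A[\theta]$ is a local domain, $v$ extends to a discrete valuation on its field of fractions, and initial forms are multiplicative. The associated graded ring of $S$ embeds in $\Bbbk[\xi_1,\xi_2,\zeta_1,\zeta_2]$ by*
$$\operatorname{in}(H_{\alpha\beta})\mapsto\xi_\alpha\zeta_\beta .$$
*Under this embedding, $\operatorname{in}(u)$ is homogeneous of degree $v(u)$ in $(\xi_1,\xi_2)$, and also of degree $v(u)$ in $(\zeta_1,\zeta_2)$.*

*Proof.* The ring $S$ is finite over $A$ and $S/(x,y,z)=\Bbbk[t]/(t^2)$, so $S$ is local. It is the quotient of the regular local ring $A[t]_{(x,y,z,t)}$ by $t(t+z)-xy$. Its associated graded ring is therefore $\Bbbk[x,y,z,t]/(t(t+z)-xy)$. In the coordinates $t,x,y,t+z$, this is the coordinate ring of the $2\times2$ matrices of rank at most one, which has the stated embedding. In particular it is a domain, and the other claims follow. ∎

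## III. Weighted walks on a path

Fix $k\ge0$, and put
$$n=2^{k+1},\qquad T=2^k(k+2)=\tfrac n2(1+\log_2n).$$
Define *precisions* $P_0,\dots,P_k$ and *exponents* $s_1,\dots,s_k$ by
$$P_0=2^kT^2,\qquad s_j=6P_{j-1},\qquad P_j=24\,T\,P_{j-1}.$$

Consider the path with vertices $1,\dots,2^k$. A *block of level $j$* is a set $\{u2^j+1,\dots,(u+1)2^j\}$ with $0\le u<2^{k-j}$. For $j\ge1$, it consists of two blocks of level $j-1$, its *halves*, joined by its *middle edge*. Every edge is the middle edge of exactly one block, and receives the exponent $s_j$ if that block has level $j$. Since $2P_{j-1}+s_j\le P_j$, induction shows that
$$\text{the exponents of the edges inside a block of level } j\text{ sum to at most }P_j.\tag{2}$$

**Construction 9.** Let $R$ be a domain with field of fractions $K$, and let $x,y,z\in R$ with $x\neq0$. In $K[\theta]$ we have $H_{\alpha\beta}=p_\alpha q_\beta$, where
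$$(p_1,p_2)=\bigl(1,(\theta+z)/x\bigr),\qquad(q_1,q_2)=(\theta,x).$$
Define a deterministic $K[\theta]$-WA on the alphabet $\Sigma=\{a_1,a_2,b_1,b_2,\tau\}$. Its states are the vertices of the path. Vertex $1$ is the only initial and the only final state, with weight $1$ in both cases. For an edge $\{i,i+1\}$ of exponent $s$:

- the letter $a_\alpha$ leads from $i$ to $i+1$ with weight $p_\alpha^{\,s}$;
- the letter $b_\beta$ leads from $i+1$ to $i$ with weight $q_\beta^{\,s}$.

The letter $\tau$ labels a loop of weight $\theta^i$ at each vertex $i$. Let $W$ be the function computed by this automaton, and put $L_k=\varphi\circ W$.

**Lemma 10.** *Every closed walk has weight in $R[\theta]$. The function $L_k$ is $R$-valued, is computed by a $K$-WA with $n$ states, and satisfies*
$$W(w)=L_k(\tau w)+(\theta+z)L_k(w)\qquad\text{for all }w\in\Sigma^*.\tag{3}$$

*Proof.* A closed walk crosses each edge equally often in both directions. Its weight is thus a product of powers of entries of $H$, and so $L_k$ is $R$-valued. Regarding $K[\theta]^{2^k}$ as a $K$-vector space and composing the output with $\varphi$ gives a $K$-WA with $n$ states. Finally, (3) follows from (1) and $W(\tau w)=\theta W(w)$. ∎

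The proof also shows that each value of $L_k$ is given by a polynomial in $x,y,z$ with integer coefficients that does not depend on $R$.

## IV. Approximate roots of characteristic polynomials

In this section $\mathcal O$ is a discrete valuation ring with valuation $v$. For scalars, matrices or polynomials over $\mathcal O$, we write $X\equiv_PY$ if all entries or coefficients of $X-Y$ have valuation at least $P$.

We write $\chi_X(t)=\det(t-X)$, and $\wedge^mX$ for the matrix of $m\times m$ minors of $X$. The map $\wedge^m$ is multiplicative, and it sends matrices of rank at most $m$ to matrices of rank at most one.

**Definition 11.** An element $f\in\mathcal O$ is an *$m$-fold root to precision $P$* of $\chi\in\mathcal O[t]$ if the coefficients of $1,t,\dots,t^{m-1}$ in $\chi(t+f)$ have valuation at least $P$.

Thus "$m$-fold" means "at least $m$-fold". Each of the next lemmas is an approximate version of a familiar exact statement. They are proved in Appendix A.

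**Lemma 12.** *Let $E\in\mathcal O^{N\times N}$ and $1\le m\le N$. Suppose that $\chi_E=t^mg+r$, where $\deg r<m$, $r\equiv_P0$, $v(g(0))\le\eta$ and $P>N\eta$. Then $g(E)\equiv_{P-N\eta}Y$ for some $Y\in\mathcal O^{N\times N}$ of rank at most $m$.*

**Lemma 13.** *Let $X,Y\in\mathcal O^{N\times N}$ and $1\le m\le N$. Suppose that $X\equiv_PY$, that $Y$ has rank at most $m$, and that $f$ is an $m$-fold root of $\chi_X$ to precision $P>Nv(f)$. Then*
$$\operatorname{tr}\wedge^mX\equiv_{P-Nv(f)}f^m .$$

**Lemma 14.** *Let $\chi\in\mathcal O[t]$ be monic of degree $N$, and let $\Delta\ge1$. Let $\lambda_1,\dots,\lambda_q\in\mathcal O$ have pairwise differences of valuation at most $\Delta$. If each $\lambda_i$ is a $\mu_i$-fold root of $\chi$ to a precision $P\ge\Delta(N+1)^2$, then $\sum_i\mu_i\le N$.*

## V. The lower bound in dimension three

We first work over a regular local ring. The factor $c$ in the next statement will let us pass to arbitrary Noetherian domains.

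**Proposition 15.** *Let $A$ be a three-dimensional regular local ring with maximal ideal $(x,y,z)$, and let $0\ne c\in A$. Every $A$-WA computing $cL_k$ has at least $T$ states.*

Towards a contradiction, fix an $A$-WA $(\iota,Z,\omega)$ that computes $cL_k$ with $N<T$ states. Since $L_k(\tau)=1$, we have $N\ge1$. Let $S=A[\theta]$ and $v$ be as in Lemma 8, and let $\mathcal O\supseteq S$ be the valuation ring of $v$. Extend $Z$ and $W$ linearly to $S\langle\Sigma\rangle$. By (3), the vector $\iota'=\iota Z(\tau)+(\theta+z)\iota$ satisfies
$$\iota'Z(e)\omega=cW(e)\qquad\text{for all }e\in S\langle\Sigma\rangle.\tag{4}$$

### A. Multiplicities of blocks

For a block $I$ and a vertex $i\in I$, let $\mathcal C(I,i)\subseteq S\langle\Sigma\rangle$ be the $S$-span of the words that label a closed walk at $i$ staying inside $I$. This is a subalgebra containing the empty word. By Lemma 10, taking weights of closed walks defines an $S$-algebra homomorphism
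$$\operatorname{wt}_i:\mathcal C(I,i)\to S .$$

**Definition 16.** The *multiplicity* $m(I)$ of a block $I$ of level $j$ is the largest $m\ge0$ with the following property: for all $i\in I$ and all $e\in\mathcal C(I,i)$, the weight $\operatorname{wt}_i(e)$ is an $m$-fold root of $\chi_{Z(e)}$ to precision $P_j$.

These polynomials are monic of degree $N$, so $m(I)\le N$.

**Lemma 17.**

1. *The whole path has multiplicity at least $1$.*
2. *If $I'$ is a half of $I$, then $m(I')\ge m(I)$.*
3. *$2\sum_{i=1}^{2^k}m(\{i\})\le N$.*

*Proof.* (1) Let $e$ be a combination of closed walks at $i$, with weight $f$, and put $\chi=\chi_{Z(e)}$. Apply (4) to $a_1^{i-1}\chi(e)\,b_1^{i-1}$. The left side vanishes by the Cayley–Hamilton theorem. The right side is $c\,\chi(f)$ times a power of $\theta$. As $S$ is a domain, $\chi(f)=0$.

(2) We have $\mathcal C(I',i)\subseteq\mathcal C(I,i)$, and the precision required for $I'$ is smaller.

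(3) The letter $\tau$ belongs to $\mathcal C(\{i\},i)$. Hence $\theta^i$ is an $m(\{i\})$-fold root of $\chi_{Z(\tau)}$ to precision $P_0$. This polynomial has coefficients in $A$, and the automorphism $\theta\mapsto\bar\theta$ preserves $v$, so the same holds for $\bar\theta^i$.

The elements $\theta^i$ and $\bar\theta^i$ have the distinct initial forms $(\xi_1\zeta_1)^i$ and $(-\xi_2\zeta_2)^i$. Thus any two of these $2^{k+1}$ elements have a difference of valuation at most $2^k$. Lemma 14 applies, because $P_0\ge2^k(N+1)^2$. ∎

### B. Splitting a block

We now show that equality in Lemma 17(2) cannot hold for both halves. If it did, exterior powers would give an approximate factorization over $S$ of the kind excluded in Example 1, up to a scalar of small order.

**Lemma 18.** *Let $I$ be a block of level $j\ge1$, with left half $I_0$ and right half $I_1$. Then*
$$m(I_0)+m(I_1)\ge2m(I)+1 .$$

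*Proof.* Suppose not. By Lemma 17, the three multiplicities have a common value $m$ with $1\le m\le N$. Put $\eta=P_{j-1}$ and $s=s_j=6\eta$, and note that $P_j\ge24N\eta$.

*Step 1: a matrix of approximate rank $m$ for each half.* Let $h\in\{0,1\}$. Since $m(I_h)<m+1$, there are $i_h\in I_h$ and $e_h\in\mathcal C(I_h,i_h)$ such that the weight of $e_h$ is not an $(m+1)$-fold root of $\chi_{Z(e_h)}$ to precision $\eta$. After subtracting a scalar from $e_h$, we may assume that this weight is $0$.

We also have $e_h\in\mathcal C(I,i_h)$ and $m(I)=m$. Therefore
$$\chi_{Z(e_h)}=t^mg_h+r_h,\qquad \deg r_h<m,\qquad r_h\equiv_{24N\eta}0,$$
with $g_h\in S[t]$. By the choice of $e_h$, the coefficient $\gamma_h=g_h(0)$ satisfies $v(\gamma_h)<\eta$.

The element $g_h(e_h)\in\mathcal C(I,i_h)$ has weight $\gamma_h$. Put $Q_h=Z(g_h(e_h))$. Lemma 12 gives a matrix $Y_h$ over $\mathcal O$ with
$$Q_h\equiv_{23N\eta}Y_h,\qquad\operatorname{rank}Y_h\le m.\tag{5}$$

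*Step 2: factoring its exterior power over $S$.* By the definition of $m(I)$, the weight $\gamma_h$ is an $m$-fold root of $\chi_{Q_h}$ to precision $P_j$. Lemma 13 and (5) give
$$\operatorname{tr}\wedge^mQ_h\equiv_{22N\eta}\gamma_h^m .$$
Since $v(\gamma_h^m)<m\eta$, the matrix $\wedge^mQ_h$ has an entry $\kappa_h$ with $v(\kappa_h)<m\eta$. Let $\mathbf c_h$ and $\mathbf r_h$ be the column and the row of $\wedge^mQ_h$ through this entry. Both have entries in $S$.

The matrix $\wedge^mY_h$ has rank at most one. By (5), all $2\times2$ minors of $\wedge^mQ_h$ therefore have valuation at least $23N\eta$, and so
$$\kappa_h\wedge^mQ_h\equiv_{23N\eta}\mathbf c_h\mathbf r_h.\tag{6}$$

*Step 3: crossing the middle edge.* For $\alpha\in\{1,2\}$, let $u_\alpha$ be the word that walks straight from $i_0$ to $i_1$, using $a_\alpha$ on the middle edge of $I$ and $a_1$ elsewhere. For $\beta\in\{1,2\}$, let $w_\beta$ walk straight back, using $b_\beta$ on the middle edge and $b_1$ elsewhere. The element
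$$e_{\alpha\beta}=g_0(e_0)\,u_\alpha\,g_1(e_1)\,w_\beta\ \in\ \mathcal C(I,i_0)$$
has weight
$$f_{\alpha\beta}=\gamma_0\gamma_1\theta^D(H_{\alpha\beta})^s,$$
where $D$ is the sum of the exponents of the other edges between $i_0$ and $i_1$. By (2) we have $D\le2\eta$, and hence $v(f_{\alpha\beta})<10\eta$.

The matrix $Z(e_{\alpha\beta})=Q_0Z(u_\alpha)Q_1Z(w_\beta)$ has $Q_0$ as a factor. By (5), it agrees to precision $23N\eta$ with a matrix of rank at most $m$. Using $m(I)=m$ once more, Lemma 13 gives
$$\operatorname{tr}\wedge^mZ(e_{\alpha\beta})\equiv_{13N\eta}f_{\alpha\beta}^{\,m}.\tag{7}$$
Define four elements of $S$ by
$$G_\alpha=\mathbf r_0\,\bigl(\wedge^mZ(u_\alpha)\bigr)\,\mathbf c_1,\qquad G'_\beta=\mathbf r_1\,\bigl(\wedge^mZ(w_\beta)\bigr)\,\mathbf c_0 .$$
Multiply (7) by $\kappa_0\kappa_1$ and substitute (6). Cyclicity of the trace yields
$$G_\alpha G'_\beta\equiv_{13N\eta}\Gamma\,(H_{\alpha\beta})^{sm},\qquad\text{where }\ \Gamma=\kappa_0\kappa_1(\gamma_0\gamma_1\theta^D)^m.\tag{8}$$
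The scalar $\Gamma$ does not depend on $\alpha$ or $\beta$, and $v(\Gamma)<6m\eta=sm$.

*Step 4: comparing initial forms.* The right side of (8) has valuation less than $2sm=12m\eta$, which is below the precision of the congruence. Both sides are therefore nonzero, with the same order and the same initial form. In particular,
$$v(G_1)+v(G'_1)<2sm.\tag{9}$$
In the polynomial ring of Lemma 8 we obtain
$$\operatorname{in}(G_\alpha)\operatorname{in}(G'_\beta)=\operatorname{in}(\Gamma)\,\xi_\alpha^{sm}\zeta_\beta^{sm}\qquad\text{for }\alpha,\beta\in\{1,2\}.$$
Comparing the two values of $\alpha$ gives $\operatorname{in}(G_1)\,\xi_2^{sm}=\operatorname{in}(G_2)\,\xi_1^{sm}$. Thus $\xi_1^{sm}$ divides $\operatorname{in}(G_1)$, and Lemma 8 gives $v(G_1)\ge sm$. Comparing the two values of $\beta$ gives $v(G'_1)\ge sm$ in the same way. This contradicts (9). ∎

*Proof of Proposition 15.* Let $\bar m_j$ be the average multiplicity of the blocks of level $j$. Lemma 17(1) gives $\bar m_k\ge1$, and Lemma 18 gives $\bar m_{j-1}\ge\bar m_j+\frac12$. Hence $\bar m_0\ge1+k/2$. By Lemma 17(3),
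$$N\ge2^{k+1}\bar m_0\ge2^k(k+2)=T,$$
contrary to our assumption. ∎

### C. From regular local rings to Noetherian domains

*Proof of Theorem 2.* Choose $x,y,z\in R$ that generate the maximal ideal of $R_{\mathfrak p}$, and take $L_k$ with $n=2^{k+1}$. Lemma 10 provides the $K$-WA. Every $R$-WA is also an $R_{\mathfrak p}$-WA, so Proposition 15 applies with $A=R_{\mathfrak p}$ and $c=1$. ∎

*Proof of Theorem 3.* Choose a prime $\mathfrak p$ of height three, and elements $x,y,z\in R$ that form a system of parameters of $R_{\mathfrak p}$. If $R_{\mathfrak p}$ contains no field, its residue characteristic is a nonzero element of the maximal ideal, and we take this element as $z$. Let $L_k$ be the function built from $x,y,z$.

Let $B$ be a three-dimensional quotient of the completion of $R_{\mathfrak p}$ by a minimal prime. The images of $x,y,z$ form a system of parameters of $B$. Let $A\subseteq B$ be the regular subring given by Fact 6, and suppose that $B$ has $g$ generators as an $A$-module. There is an $A$-linear map $\psi:B\to A$ with $c=\psi(1)\ne0$: take a linear form over the field of fractions of $A$ that is nonzero at $1$, and clear denominators. None of these choices depends on $k$.

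Consider an $R$-WA for $L_k$ with $N$ states, and map its weights to $B$. The resulting automaton computes the function $L_k$ built from $x,y,z\in A$, which is $A$-valued. Regard $B^N$ as an $A$-module, and compose the output with $\psi$. This gives an $A$-modular automaton for $cL_k$ whose state module has $gN$ generators. By Lemma 5 and Proposition 15, $N\ge T/g$.

To reduce the alphabet, encode the five letters as $0$, $10$, $110$, $1110$ and $1111$. Define a function on $\{0,1\}^*$ that sends the encoding of $w$ to $L_k(w)$, and all other words to $0$. A $K$-WA for it only needs to record, in addition, which of the four proper prefixes of a codeword is pending. It therefore needs at most $4\cdot2^{k+1}$ states. Conversely, an $R$-WA for the encoded function yields one of the same size for $L_k$, by multiplying matrices along codewords. Hence
$$F_R(2^{k+3})\ge2^k(k+2)/g$$
on two letters. The theorem follows since $F_R$ is nondecreasing. ∎

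## VI. A linear upper bound in dimension at most two

The upper bound uses all $R$-valued functions in the $K$-span of the derivatives. Enlarging the state module in this way goes back to realization theory over rings [5], [11]. We combine it with two standard estimates on numbers of generators, proved in Appendix B for completeness.

**Lemma 19.** *Let $B$ be an excellent domain of dimension at most two, normal if its dimension is two. There is a constant $C$ with the following property. Every finitely generated torsion-free $B$-module of rank $r$, assumed reflexive if $\dim B=2$, is generated by at most $Cr$ elements.*

**Lemma 20.** *Let $B$ be an excellent ring of dimension at most one. There is a constant $C'$ such that every submodule of a $B$-module with $g$ generators is generated by at most $C'g$ elements.*

*Proof of Theorem 4.* Excellent rings are Noetherian, so Theorem 3 covers dimension at least three. Assume that $\dim R\le2$. The normalization $\bar R$ is generated as an $R$-module by some number $h$ of elements. Choose $0\ne f\in R$ with $f\bar R\subseteq R$. Let $C$ be the constant of Lemma 19 for $\bar R$, and let $C'$ be that of Lemma 20 for $R/fR$.

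Let $L:\Sigma^*\to R$ be computed by a $K$-WA with $n$ states. Its derivatives $w\mapsto L(uw)$, for $u\in\Sigma^*$, span a $K$-vector space $V$ of dimension $r\le n$. Let $M$ and $\bar M$ consist of the functions in $V$ with values in $R$ and in $\bar R$, respectively. Then
$$f\bar M\subseteq M\subseteq\bar M .$$

Let $U\subseteq V^*$ be the $\bar R$-module generated by the evaluations at words. Applying its elements to $r$ derivatives that form a basis of $V$ embeds $U$ in $\bar R^r$, so $U$ is finitely generated. Since $U$ spans $V^*$, we have $\bar M\cong\operatorname{Hom}_{\bar R}(U,\bar R)$. Thus $\bar M$ is finitely generated and reflexive of rank $r$. By Lemma 19 it has at most $Cn$ generators over $\bar R$, and hence at most $hCn$ generators over $R$.

The quotient $M/f\bar M$ is a submodule of the $R/fR$-module $\bar M/f\bar M$. By Lemma 20 it has at most $C'hCn$ generators. So $M$ has at most $(1+C')hCn$ generators.

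Finally, $M$ contains $L$ and is closed under derivatives. With evaluation at the empty word as output, it is the state module of an $R$-modular automaton for $L$. Lemma 5 gives $F_R(n)\le(1+C')hCn$. ∎

Two questions remain open. First, we prove no upper bound in dimension three, so $F_{\mathbb Z[x,y]}(n)$ may be much larger than $n\log n$. Second, the exponents in Construction 9 reach $n^{\Theta(\log n)}$. We do not know whether weights of polynomial degree can force a superlinear number of states.

## Appendix A. Proofs for Section IV

*Proof of Lemma 12.* If $m=N$, take $Y=g(E)$. Otherwise, extend $v$ to a field containing the eigenvalues of $E$. Up to sign, $g(0)$ is the sum of all products of $N-m$ of these eigenvalues, so one such product has valuation at most $\eta$. Its $m$-th power is an eigenvalue of $\wedge^{N-m}(E^m)$. The valuation of an eigenvalue of a matrix is at least the least valuation of an entry. Hence $E^m$ has a minor of size $N-m$ with valuation at most $m\eta\le N\eta$.

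Write the Smith normal form as $E^m=UDU'$. Here $U$ and $U'$ are invertible over $\mathcal O$, and the diagonal entries of $D$ have nondecreasing valuations. The valuations of the first $N-m$ entries sum to the least valuation of a minor of that size. Each of them is therefore at most $N\eta$.

By the Cayley–Hamilton theorem, $E^mg(E)=-r(E)\equiv_P0$, and so $DU'g(E)\equiv_P0$. Thus all entries in the first $N-m$ rows of $U'g(E)$ have valuation at least $P-N\eta$. Replace these rows by zero and multiply on the left by $U'^{-1}$ to obtain $Y$. ∎

*Proof of Lemma 13.* Since $Y$ has rank at most $m$, we have $\chi_Y=t^{N-m}g$ with $g$ monic of degree $m$ and $g(0)=(-1)^m\operatorname{tr}\wedge^mY$.

Let $\pi$ be a uniformizer, and work in $(\mathcal O/\pi^P)[t]$. There $\chi_X=\chi_Y$, so $(t-f)^m$ divides $t^{N-m}g$. Expanding $f^N=(t-(t-f))^N$ shows that $f^N$ lies in the ideal generated by $t^{N-m}$ and $(t-f)^m$. It follows that $(t-f)^m$ divides $f^Ng$, and hence divides
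$$f^N\bigl(g-(t-f)^m\bigr).$$
This polynomial has degree less than $m$ and is a multiple of a monic polynomial of degree $m$, so it is zero. Its constant term gives $\operatorname{tr}\wedge^mY\equiv_{P-Nv(f)}f^m$. The claim follows from $X\equiv_PY$. ∎

*Proof of Lemma 14.* Suppose that the sum exceeds $N$. After decreasing some of the $\mu_i$, we may assume that it equals $N+1$. Consider the linear map that sends a polynomial $g$ of degree at most $N$ to the coefficients of $1,t,\dots,t^{\mu_i-1}$ in $g(t+\lambda_i)$, for all $i$. Its matrix is a confluent Vandermonde matrix over $\mathcal O$, with determinant
$$\delta=\pm\prod_{i<i'}(\lambda_{i'}-\lambda_i)^{\mu_i\mu_{i'}} .$$
Thus $v(\delta)<\Delta(N+1)^2\le P$.

All entries of the image of $\chi$ have valuation at least $P$. Multiplying by the adjugate matrix gives $\delta\chi\equiv_P0$. Since $\chi$ is monic, this forces $v(\delta)\ge P$, a contradiction. ∎

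## Appendix B. Proofs for Section VI

*Proof of Lemma 19.* We may assume that $r\ge1$. The localization $B_{\mathfrak p}$ is regular whenever $\mathfrak p$ has height less than $\dim B$. The singular locus is therefore a closed set of maximal ideals, and so it is finite.

Let $M$ be a module as in the statement. It has depth at least one at primes of height one, being torsion-free. It has depth two at primes of height two, being reflexive over a normal domain. Thus every $M_{\mathfrak p}$ is maximal Cohen–Macaulay.

We apply Fact 7(2). If $B_{\mathfrak p}$ is regular, then $M_{\mathfrak p}$ has $r$ generators. At each of the finitely many other primes, fix a parameter ideal $\mathfrak q$. By Nakayama's lemma, $M_{\mathfrak p}$ then has at most $r\,e(\mathfrak q,B_{\mathfrak p})$ generators. Let $e$ be the largest of these multiplicities, or $1$ if there are none. By Fact 7(3), $M$ has at most $er+2\le(e+2)r$ generators. ∎

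*Proof of Lemma 20.* The $B$-module $B$ has a finite filtration with quotients $B/\mathfrak p_1,\dots,B/\mathfrak p_q$, where the $\mathfrak p_i$ are prime. Each quotient is an excellent domain of dimension at most one. By Lemma 19, there is a constant $C_i$ such that every ideal of $B/\mathfrak p_i$ has at most $C_i$ generators.

The module $B^g$ has a filtration with $g$ copies of each of these quotients. Intersecting a submodule with this filtration shows that it has at most $g\sum_iC_i$ generators. Every submodule of a quotient of $B^g$ is the image of a submodule of $B^g$, so $C'=\sum_iC_i$ suffices. ∎
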